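# A Converse to Covariate Adjustment: Extracting Predictors from Valid Randomized Trials with Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good outcome predictor makes a randomized trial more precise. We prove a converse for covariates of any dimension. Consider a trial on $n$ i.i.d. units with bounded outcomes. Its design may use covariates but not outcomes, and the second-moment matrix of its centered assignments has bounded operator norm. Suppose that the trial reports a valid confidence bound for the treatment-specific mean, and that $n\ge\mathrm{poly}(1/\varepsilon)$. By running the trial as a black box on $n\,\mathrm{poly}(1/\varepsilon)$ labeled units, we find a single regression adjustment that attains the same precision under Bernoulli assignment, up to $\varepsilon$ on the $\sqrt n$ scale. The trial need not be unbiased, regular or asymptotically normal, and it need only be precise at the distribution in question. The same holds for valid tests of the average treatment effect, provided that the learner sees both potential outcomes and the control outcome has a conditional density bounded above and below. For the treatment-specific mean, covariate adjustment and agnostic regression therefore have the same sample complexity up to factors polynomial in $1/\varepsilon$, with or without a polynomial-time requirement. The proof uses the higher-order influence functions of the power of the trial.

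**Keywords:** Covariate adjustment, Higher-order influence functions, Agnostic learning, Experimental design

## 1 Introduction

Randomization makes a trial valid, and baseline covariates can make it shorter. The usual way to use them is to predict the outcome and analyze the residuals. This is well understood for least squares in fixed dimension (Lin, 2013) and for risk-consistent learners (Wager et al., 2016). Recent estimators allow the number of covariates $p$ to grow with the sample size $n$ (Lei and Ding, 2021; Lu et al., 2025; Song, 2025). Zhao, Wang, Liu and Zhang (2024) derived several such estimators from higher-order influence functions (HOIF; Robins et al., 2008). They also observed that the leading term in the variance of their estimator is a leave-one-out prediction error.

Is this a property of those estimators, or of every valid method? There are reasons to expect that something can beat prediction. A treatment effect is one number, and HOIF were invented to estimate such numbers when the nuisance functions cannot be learned well. For example, the strength of a linear signal in isotropic covariates can be estimated from order $\sqrt p$ observations, although prediction needs order $p$ (Kong and Valiant, 2018). A design can also balance a prognostic function without ever identifying it.

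Classical efficiency bounds for tests and designs (Choi et al., 1996; Armstrong, 2022) do not answer the question. They compare a trial with an oracle that knows the true regression function, which may be out of reach in high dimensions (Robins and Ritov, 1997).

We show that, for bounded outcomes and a broad class of designs, a valid trial cannot beat prediction from a proportionally larger sample. A predictor that accounts for its precision can be extracted by running it repeatedly.

The closest classical result is that of Klaassen (1987): if a locally asymptotically linear estimator exists, then its influence function can be estimated consistently. We assume no asymptotic linearity, allow covariate-dependent designs, and obtain a finite-sample guarantee that is free of the dimension. In learning theory, Vadhan (2017) and Kothari and Livni (2018) turn algorithms that detect signal into learners. Those reductions lose a power of $n$, as the gap between $\sqrt p$ and $p$ suggests they must. Ours is linear in $n$. Cytrynbaum (2026) shows that no design lets the unadjusted estimator escape the curse of dimensionality. Our results restrict the design but allow an arbitrary analysis, and they hold at each distribution separately.

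### Main contributions and organization

All results assume bounded outcomes. The theorems also assume an outcome-independent design satisfying Assumption 1, and $n\ge\mathrm{poly}(1/\varepsilon)$.

1. From any valid test of the average treatment effect (ATE) that has power at a distribution $P$, we extract an adjustment that explains that power (Theorem 1). The learner uses $n\,\mathrm{poly}(1/\varepsilon)$ units with both potential outcomes, and the control outcome must satisfy Assumption 2. Both requirements are automatic for a treatment-specific mean.
2. We prove the analogue for design-based confidence bounds on the treatment-specific mean (Theorem 2). It needs no further condition on $P$.
3. For that target, we deduce that covariate adjustment and agnostic regression are equivalent, statistically and computationally (Corollary 1).

Section 2 gives the setup and Section 3 the intuition. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

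## 2 Notation and Basic Setup

### Notation

Fix a treatment fraction $\pi_1\in(0,1)$ and put $\pi_0=1-\pi_1$. Fix a level $\alpha$ and a power $\beta$ with $0<\alpha<1/2<\beta<1$, and let
$$\zeta=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha).$$
Here $\Phi$ and $\varphi$ are the distribution function and density of $Z\sim N(0,1)$.

Positive constants $c,C$ depend only on $\pi_1,\alpha,\beta$ and the constants $\Gamma,\kappa$ below. We write $\mathrm{poly}(a)$ for $Ca^k$ with an absolute exponent $k$. Throughout, $0<\varepsilon<c$. Nothing depends on the covariate space.

### Basic Setup

A unit is $o=(x,y(0),y(1))$, where $x$ lies in a standard Borel space and both outcomes lie in $[0,1]$. Put
$$d=y(1)-y(0),\qquad \tilde y=\pi_0y(1)+\pi_1y(0),\qquad \tau(P)=E_P\,d .$$
The *margins* of a law $P$ are the laws of $(x,y(0))$ and of $(x,y(1))$.

A *trial* on units $o_1,\dots,o_n$ draws an independent random seed $U$. It computes assignments $\mathbf t\in\{0,1\}^n$ from $U$ and $\mathbf X=(x_1,\dots,x_n)$. It then observes $y_i=y_i(t_i)$ and outputs a measurable function of $(\mathbf X,y_1,\dots,y_n,U)$. Let $z_i=(t_i-\pi_1)/(\pi_1\pi_0)$.

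**Assumption 1 (Design).** For every $\mathbf X$, $E(\mathbf z\mathbf z^\top\mid\mathbf X)\preceq\Gamma I$.

This says that the unadjusted inverse probability weighted estimator keeps its $1/n$ mean squared error for all outcomes with bounded mean square. The following designs satisfy it.

- Bernoulli assignment, complete randomization, and complete randomization within arbitrary blocks or pairs, each with treated fraction $\pi_1$. One can take $\Gamma=2/(\pi_1\pi_0)$.
- Rerandomization of these designs with acceptance probability bounded below.
- The Gram–Schmidt walk with $\pi_1=1/2$ and a fixed robustness parameter (Harshaw et al., 2024).

**Assumption 2 (Control outcome).** There is a known probability measure $\nu$ with respect to which $y(0)$ given $x$ has a density in $[\kappa,1/\kappa]$.

For a binary outcome, this means that the control risk is bounded away from 0 and 1. To test whether the treatment-specific mean equals $\tau_0$, set $y(0)\equiv\tau_0$. Assumption 2 then holds with $\kappa=1$.

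Our benchmark is adjustment by a fixed function $f$. Under i.i.d. sampling and Bernoulli assignment, $n^{-1}\sum_iz_i\{y_i-f(x_i)\}$ is unbiased for $\tau(P)$. Its variance is $\sigma_P^2(f)/n$, where
$$\sigma_P^2(f)=\operatorname{var}_P(d)+\frac{E_P\{\tilde y-f(x)\}^2}{\pi_1\pi_0}.\tag{1}$$
This quantity depends only on the margins of $P$. Its minimum over $f$ is the semiparametric variance bound.

In the design-based framework we take $y(0)\equiv0$, write $y=y(1)$, and target $\bar\tau=n^{-1}\sum_iy_i(1)$. Under Bernoulli assignment, the estimator $n^{-1}\sum_i[f(x_i)+t_i\{y_i-f(x_i)\}/\pi_1]$ has expected design-based variance $s_P^2(f)/n$, where
$$s_P^2(f)=\frac{\pi_0}{\pi_1}E_P\{y-f(x)\}^2.\tag{2}$$

An *extractor* is a learner that receives at most $n\,\mathrm{poly}(1/\varepsilon)$ i.i.d. units from an unknown $P$ and returns a $[0,1]$-valued function $\hat f$ of $x$. It may sample seeds, sample from $\nu$, and run the trial on inputs and seeds of its choice. Training, and each evaluation of $\hat f$, take $\mathrm{poly}(n/\varepsilon)$ runs and arithmetic operations.

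## 3 From Precision to Prediction: Statistical Intuition

For exactly unbiased estimators the extraction is elementary. A superscript $\mathsf d$ denotes expectation over the design alone.

**Proposition 1.** *Under Bernoulli assignment, let $T$ be design-unbiased for the treatment-specific mean $\bar\tau$. Then*
$$m_i=nE^{\mathsf d}(T\mid t_i=0)-\sum_{j\ne i}y_j(1)$$
*does not depend on $y_i(1)$, and*
$$\operatorname{var}^{\mathsf d}(T)\ge\frac{\pi_0}{\pi_1n^2}\sum_{i=1}^n\{y_i(1)-m_i\}^2 .$$

For the second-order estimator $\hat\tau_{\mathrm{adj},2}$ of Zhao et al. (2024), one finds $m_i=\sum_{j\ne i}H_{ij}y_j(1)$, where $H$ is the hat matrix. This is the leave-one-out fit in their variance formula. The link between unbiasedness and leave-one-out prediction is known (Aronow and Middleton, 2013; Wu and Gagnon-Bartsch, 2018; Spiess, 2018). It suggests a general recipe: insert a control unit with covariate $x$ into the trial and measure how the output moves.

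### The Role of HOIF

For a statistic $S$ of a trial whose units are drawn from $Q$, define
$$\psi_S(o)=\sqrt n\,\{E(S\mid o_1=o)-ES\},\qquad \omega_S(o)=\sqrt n\,E(z_1S\mid o_1=o).\tag{3}$$
These measure the influence of a unit and of its assignment. Three obstacles arise when $S$ is the decision of an arbitrary test.

First, one unit typically moves the rejection probability by only $n^{-1/2}$. Measuring this with independent trials would take order $n^2$ units. We instead reuse a pool of $Kn$ units. The Hoeffding components of the rejection probability are the HOIF of the power, and subsampling from the pool damps the $k$th of them by $K^{-(k-1)}$ in variance. This familiar effect of bagging (Buja and Stuetzle, 2006) isolates the first-order term at linear cost.

Second, a valid test need not be regular at $P$, so its influence function may have no useful form. We move $P$ uphill on the function "probit of power minus scaled treatment effect." Validity prevents the path from reaching the null hypothesis, so the ascent must stop. Where it stops, $\omega_S$ is nearly proportional to a residual $\tilde y-m(x)$. This is an algorithmic version of the variational principle of Ekeland (1974).

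Third, the design may balance what $m$ fails to predict. We show that the adjusted estimator is either nearly normal with its Bernoulli variance, or its characteristic function yields a feature that predicts the residual. Adding such features improves the predictor until normality holds. This combines Stein's method for characteristic functions (Tikhomirov, 1980) with the boosting argument behind multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018).

## 4 From Precision to Prediction: Theoretical Results

### 4.1 Valid Tests

Let the trial output a decision $R\in\{0,1\}$. Write $b(Q)=E_QR$ for its rejection probability when the units are i.i.d. from $Q$.

**Theorem 1.** *Suppose that Assumption 1 holds and $n\ge\mathrm{poly}(1/\varepsilon)$. There is an extractor with the following property. Let $P$ satisfy Assumption 2, and suppose that:*

1. *$\tau(P)>0$ and $b(P)\ge\beta$;*
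2. *$b(Q)\le\alpha$ for every $Q$ with $\tau(Q)=0$ whose margins have densities in $[1/2,2]$ with respect to those of $P$.*

*Then, with probability at least $1-\varepsilon$,*
$$\sigma_P(\hat f)\le\frac{\sqrt n\,\tau(P)}{\zeta}+\varepsilon .$$

The first term on the right solves the textbook sample size formula $n=\zeta^2\sigma^2/\tau^2$ for $\sigma$. Thus the variance that the trial appears to achieve is attained by one regression adjustment, with no multiplicative loss.

**Remark 1 (The learner's data).** For a treatment-specific mean, the extractor needs only ordinary labeled examples $(x,y)$. For the ATE it needs both potential outcomes, in any coupling. These are available when the alternative generates $y(1)$ from $(x,y(0))$ by a specified mechanism, as in a power simulation based on historical controls. In that case Theorem 1 says that prognostic score adjustment (Schuler et al., 2022), with a suitably learned score, matches every trial that the theorem covers.

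### 4.2 Design-Based Confidence Bounds

Let the trial output a lower confidence bound $L$ for the treatment-specific mean $\bar\tau$. Call it *design-valid* if $\Pr^{\mathsf d}(L>\bar\tau)\le\alpha$ for every finite population. For units drawn i.i.d. from $P$, define its *width* as
$$w(P)=\min\{\sigma\ge0:\ \Pr(L\ge\bar\tau-\zeta\sigma/\sqrt n)\ge\beta\}.$$
A Wald bound based on a normal error with standard deviation $s/\sqrt n$ has width $s$.

**Theorem 2.** *Suppose that Assumption 1 holds, $n\ge\mathrm{poly}(1/\varepsilon)$, and $L$ is design-valid. There is an extractor such that, for every law $P$ of $(x,y)$ with $y\in[0,1]$, with probability at least $1-\varepsilon$,*
$$s_P(\hat f)\le w(P)+\varepsilon .$$

**Remark 2 (Validity).** Both proofs use validity only unconditionally, and only at laws whose margins have densities within $\mathrm{poly}(1/\varepsilon)/\sqrt n$ of 1 relative to $P$. Procedures that are asymptotically valid uniformly over these neighborhoods are covered by slightly increasing $\alpha$.

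**Remark 3 (The design must be restricted).** Suppose that $\pi_1\ge\beta$. Treat everyone with probability $\pi_1$ and report $L=\bar\tau$. Otherwise treat no one and report $L=0$. This bound is design-valid and has width zero even for pure noise. So Assumption 1 cannot be replaced by equal marginal assignment probabilities.

### 4.3 Covariate Adjustment and Agnostic Learning

The reverse direction is standard sample splitting. We record it in matching form.

**Proposition 2.** *Let a learner return a $[0,1]$-valued $\hat f$ from the observed data of a Bernoulli trial of size $N$, and let $n\ge N\,\mathrm{poly}(1/\varepsilon)$. One call to the learner yields each of the following for a Bernoulli trial of size $n$.*

1. *A test of level $\alpha$ at every law with $\tau\le0$. Its power at $P$ is at least $\beta$ if $\Pr\{\sigma_P(\hat f)\le\sigma\}\ge1-\varepsilon$ and $\sqrt n\,\tau(P)\ge\zeta(\sigma+C\varepsilon)$.*
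2. *A design-valid bound with $w(P)\le\sigma+C\varepsilon$ whenever $\Pr\{s_P(\hat f)\le\sigma\}\ge1-\varepsilon$.*

**Corollary 1.** *Let $\mathcal F$ be any class of $[0,1]$-valued functions and $\mathcal P$ any family of laws of $(x,y)$ with $y\in[0,1]$. Put $s_P(\mathcal F)=\inf_{f\in\mathcal F}s_P(f)$.*

1. *Suppose that a trial of size $n\ge\mathrm{poly}(1/\varepsilon)$ satisfies Assumption 1 and gives a design-valid bound with $w(P)\le s_P(\mathcal F)+\varepsilon$ on $\mathcal P$. Then some learner attains $s_P(\hat f)\le s_P(\mathcal F)+2\varepsilon$ on $\mathcal P$, with probability at least $1-\varepsilon$, from $n\,\mathrm{poly}(1/\varepsilon)$ labeled examples.*
2. *Suppose that a learner attains $s_P(\hat f)\le s_P(\mathcal F)+\varepsilon$ on $\mathcal P$, with probability at least $1-\varepsilon$, from $N$ labeled examples. Then a Bernoulli trial of any size $n\ge N\,\mathrm{poly}(1/\varepsilon)$ gives a design-valid bound with $w(P)\le s_P(\mathcal F)+C\varepsilon$ on $\mathcal P$.*

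*Both reductions preserve polynomial running time.*

Because the reductions are linear in the sample size, they preserve polynomial gaps between statistical and computational sample complexity.

**Example 1 (A three-way interaction).** Let $x$ be uniform on $\{1,\dots,p\}^3$, and let $y(0)$ be binary with
$$\Pr\{y(0)=1\mid x\}=\tfrac12+\tfrac14\theta_{x_1}\theta_{x_2}\theta_{x_3},$$
where $\theta\in\{\pm1\}^p$ is unknown and sums to zero. Take $\pi_1=1/2$ and $n=\lceil p^a\rceil$ with $1<a<3/2$. Fix $\sigma\in(\sqrt3/2,1)$, and let treatment turn each 0 into 1 with probability $2\zeta\sigma/\sqrt n$.

Then $\tau=\zeta\sigma/\sqrt n$ and $\sigma_P^2(f)=4E\{y(0)-f(x)\}^2+o(1)$. The limit is 1 for the best constant and $3/4$ for the true regression. Least squares over the at most $2^p$ candidates reaches any fixed excess risk from $O(p)$ controls. By Proposition 2, a valid trial therefore has power $\beta$ for every $\theta$ when $p$ is large.

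Suppose that a valid polynomial-time trial satisfying Assumption 1 with fixed $\Gamma$ did the same. Theorem 1 would give a polynomial-time learner that beats the constant predictor by a fixed margin from $O(p^a)$ examples. This is a noisy tensor completion problem, for which about $p^{3/2}$ examples are conjectured to be necessary (see Barak and Moitra, 2016). If that conjecture holds for this model, the variance bound is attainable here, but not by any such polynomial-time trial.

## 5 Concluding Remarks

Zhao et al. (2024) placed several adjusted estimators in one family whose precision is governed by a prediction error. Under our assumptions, prediction error governs every valid analysis, together with whatever balance its design provides. Lower bounds for regression therefore become lower bounds for trials.

The extractor is a proof device, and we have not optimized the powers of $1/\varepsilon$. It uses more units than the trial, so it does not determine exact efficiency when $p/n$ tends to a positive constant. We have not treated unbounded outcomes, response-adaptive designs, or extraction for the ATE from data with only one outcome per unit and no specified effect mechanism.

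## References

- Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *J. Causal Inference* 1.
- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Buja, A. and Stuetzle, W. (2006). Observations on bagging. *Statist. Sinica* 16.
- Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
- Choi, S., Hall, W. J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. *Ann. Statist.* 24.
- Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
- Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* 47.
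- Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119.
- Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. *ITCS*.
- Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.
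- Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7.
- Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Schuler, A., Walsh, D., Hall, D., Walsh, J. and Fisher, C. (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. *Int. J. Biostat.* 18.
- Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.
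- Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. Working paper.
- Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.
- Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- Vadhan, S. (2017). On learning vs. refutation. *COLT*.
- Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci.* 113.
- Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.
- Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.

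## Appendix A. Proof of the Proposition in Section 3

When $t_i=0$, the estimator does not read $y_i(1)$. This gives the first claim.

The variable $E^{\mathsf d}(T\mid t_i)-\bar\tau$ has mean zero and equals $\{m_i-y_i(1)\}/n$ when $t_i=0$. Its variance is therefore $(\pi_0/\pi_1)\{y_i(1)-m_i\}^2/n^2$. These $n$ variables are mutually orthogonal projections of $T-\bar\tau$, so Bessel's inequality gives the bound. ∎

## Appendix B. Proofs of the Results in Section 4

Expectations, norms and inner products refer to the current law $Q$ of the units.

### B.1 Estimating the Influence Functions of a Trial

Permute the units uniformly at random before the trial sees them, and count the permutation as part of the seed. This preserves Assumption 1, validity, power and width.

Call a statistic $S(o_{1:n},U)$ *symmetric* if permuting the input changes the joint law of $(\mathbf t,S)$ only by permuting $\mathbf t$. The output of the trial is now symmetric. So is any function of the output and of sums of the form $\sum_i\phi(o_i,t_i)$.

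**Lemma 1.** *If $S$ is symmetric, possibly complex, and $|S|\le1$, then*
$$\|\psi_S\|_2\le1,\qquad \|\omega_S\|_2^2\le nE|E(z_1S\mid o_{1:n})|^2\le\Gamma .$$

*Proof.* The first bound is Bessel's inequality. For any unit vector $a\in\mathbb C^n$, Assumption 1 and Cauchy–Schwarz give $|E(a^*\mathbf z\,S\mid o_{1:n})|^2\le\Gamma$. Hence $\sum_i|E(z_iS\mid o_{1:n})|^2\le\Gamma$. Take expectations, and use symmetry and Jensen's inequality. ∎

Draw a pool of $N=Kn$ units from $Q$, where $K\ge2$. Independently for $j=1,\dots,M$, draw a seed and an ordered subsample of size $n$ without replacement. For a statistic $V$, let $V^j$ be its value on run $j$. Let $V^j(o)$ be its value when the first unit of that run is replaced by $o$. Define
$$\hat\psi_S(o)=\frac{\sqrt n}{M}\sum_j\{S^j(o)-S^j\},\qquad \hat V(o)=\frac1M\sum_jV^j(o).$$
We write $\hat\omega_S$ for $\hat V$ when $V=\sqrt n\,z_1S$.

**Lemma 2.** *For symmetric $S$ with $|S|\le1$, and any bounded statistic $V$,*
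$$E\|\hat\psi_S-\psi_S\|_2^2\le\frac3K+\frac{4n}M,$$
$$E\|\hat V-E(V\mid o_1=\cdot)\|_2^2\le\frac{E|E(V\mid o_{1:n})|^2}{K}+\frac{\|V\|_\infty^2}{M}.$$

*Proof.* The terms involving $M$ bound the Monte Carlo variance given the pool. It remains to study the conditional means given the pool.

The conditional mean of $\hat V(o)$ is a $U$-statistic of order $n-1$. Its variance is at most $(n-1)/N$ times the second moment of its kernel (Hoeffding, 1948). Integrating over $o$ proves the second bound.

For the first, write the Hoeffding decomposition
$$E(S\mid o_{1:n})=ES+\sum_{k\ge1}\sum_{|I|=k}S_k(o_I).$$
Put $\lambda_k=\binom nkE|S_k|^2$, so that $\sum_k\lambda_k\le1$. Let $\mathbb U_k$ denote the average over $k$-subsets of the pool. The conditional mean of $\hat\psi_S(o)-\psi_S(o)$ is
$$\sqrt n\sum_{k\ge2}\binom{n-1}{k-1}\mathbb U_{k-1}S_k(o,\cdot)-\sqrt n\sum_{k\ge1}\binom{n-1}{k-1}\mathbb U_kS_k .$$
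For an independent $o\sim Q$, all these terms are orthogonal. Since $n\binom{n-1}{k-1}=k\binom nk$, the second moment equals
$$\sum_{k\ge2}k\lambda_k\frac{\binom{n-1}{k-1}}{\binom N{k-1}}+\sum_{k\ge1}k\lambda_k\frac{\binom{n-1}{k-1}}{\binom Nk}
\le\sum_{k\ge2}\frac{k\lambda_k}{K^{k-1}}+\sum_{k\ge1}\frac{k\lambda_k}{K^k}\le\frac3K.\qquad∎$$

**Convention on estimates.** Put $\delta=\varepsilon^2$. The algorithms below make $\mathrm{poly}(1/\varepsilon)$ estimates, using fresh units at each stage. The estimated objects are:

- the functions in Lemma 2, in $L^2(Q)$;
- means of statistics bounded by $\mathrm{poly}(1/\varepsilon)$, and the number $\sqrt n\,\tau(Q)$;
- means of computable functions whose $L^2$ norm is at most $\mathrm{poly}(1/\varepsilon)$.

By Lemmas 1–2 and Markov's inequality, the error and failure probability of each estimate can be made smaller than any fixed power of $\varepsilon$. This costs $n\,\mathrm{poly}(1/\varepsilon)$ units and $\mathrm{poly}(n/\varepsilon)$ runs. Subsamples and seeds are stored, so every estimated function is deterministic once trained.

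We work on the event that all estimates are accurate, and say that the learner *can find* an object if it does so on this event. A union bound gives the event probability at least $1-\varepsilon/2$. If the learner ever exceeds its resource bounds, it returns the constant $1/2$.

Define $\Psi$ on $[0,1]$ by
$$\Psi(1/2)=0,\qquad \Psi'(b)=1/\varphi\{\Phi^{-1}(b^\circ)\},$$
where $b^\circ$ is $b$ clipped to $[\alpha,\beta]$. Then $\Psi=\Phi^{-1}$ on $[\alpha,\beta]$, and $\Psi'$ is $C$-Lipschitz with values in $[c,C]$.

### B.2 Finding a Law at Which the Trial Is Regular

We treat the two theorems together.

- For Theorem 1, put $\iota=1$ and $\sigma=\sqrt n\,\tau(P)/\zeta$.
- For Theorem 2, put $\iota=0$, and suppose for now that the learner is given some $\sigma\ge w(P)$.

We may assume $\sigma\le C$, because (1) and (2) are bounded for $[0,1]$-valued $f$.

**Lemma 3.** *The learner can find a sampler for a law $Q$ and a function $m(x)$ with the following properties. The margins of $Q$ have densities $1+O\{1/(\delta\sqrt n)\}$ relative to those of $P$, and $\|m\|_2\le C$. There are a symmetric statistic $R\in[0,1]$ and a number $\bar\sigma\in[c\varepsilon,\sigma+C\varepsilon]$ such that, with $\Lambda=1/\{\bar\sigma\Psi'(E_QR)\}$,*
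$$\big\|\psi_R-\iota\Lambda\{d-\tau(Q)\}\big\|_1+\big\|\pi_1\pi_0\,\omega_R-\Lambda(\tilde y-m)\big\|_1\le C\delta.\tag{4}$$

Note that $c\le\Lambda\le C/\varepsilon$.

*Proof for $\iota=1$.* Let $R$ be the decision. By estimating $\sqrt n\,\tau(P)$, choose $\bar\sigma\in[\sigma+\varepsilon/2,\sigma+2\varepsilon]$. Define
$$J(Q)=\Psi\{b(Q)\}-\sqrt n\,\tau(Q)/\bar\sigma .$$
Then $J(P)\ge\Psi(\beta)-\zeta\sigma/\bar\sigma>\Psi(\alpha)$. At every null law covered by the validity hypothesis, $J\le\Psi(\alpha)$.

*Step 1: The gradient.* Put $G=\psi_R-\Lambda\{d-\tau(Q)\}$, which has mean zero. Let $dQ_\eta=(1+\eta h/\sqrt n)\,dQ$, where $Eh=0$, $|h|\le C$ and $0\le\eta\le1$. By orthogonality,
$$E\Big[\prod_i\Big\{1+\frac{\eta h(o_i)}{\sqrt n}\Big\}-1-\frac{\eta}{\sqrt n}\sum_ih(o_i)\Big]^2=\Big(1+\frac{\eta^2\|h\|_2^2}n\Big)^n-1-\eta^2\|h\|_2^2\le C\eta^4 .$$
Thus $b(Q_\eta)=b(Q)+\eta\langle\psi_R,h\rangle+O(\eta^2)$. Since $\tau$ is linear in the law,
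$$J(Q_\eta)-J(Q)=\eta\,\Psi'\{b(Q)\}\langle G,h\rangle+O(\eta^2).\tag{5}$$

The identity $(1-t_1)/\pi_0=1-\pi_1z_1$ shows that
$$g_0:=\psi_R-\pi_1\omega_R=\sqrt n\,\big[E\{(1-t_1)R\mid o_1=\cdot\}/\pi_0-b(Q)\big].$$
This is a function of $(x,y(0))$ alone. So is its estimate $\hat\psi_R-\pi_1\hat\omega_R$, computed from common runs. Likewise, $g_1:=\psi_R+\pi_0\omega_R$ is a function of $(x,y(1))$. Since $\psi_R=\pi_0g_0+\pi_1g_1$, we can write
$$G=G_0(x,y(0))+G_1(x,y(1)),\qquad G_0(x,y)=\pi_0g_0(x,y)+\Lambda y .$$
The quantities $J$, $G_0$ and $G_1$ depend on $Q$ only through its margins.

*Step 2: Two moves.* Suppose that the margins of $Q$ have densities in $[1/2,2]$ relative to those of $P$. Then $y(0)$ given $x$ has a $\nu$-density $q(y\mid x)\in[\kappa/4,4/\kappa]$. The learner estimates $G$ and $G_0$, and can modify its sampler in two ways.

*Thinning.* Let $a=1\{\hat G<0\}$, and discard each unit with probability $\eta a/\sqrt n$. The surviving units have law $Q_{\eta'}$, with $h=Ea-a$ and some $\eta'\in[\eta,2\eta]$. The slope in (5) satisfies
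$$\langle G,h\rangle=-E(Ga)\ge EG_--\|\hat G-G\|_1 .$$

*Swapping.* With probability $\eta/\sqrt n$, draw $y'\sim\nu$, and replace $y(0)$ by $y'$ if $\hat G_0(x,y')>\hat G_0(x,y(0))$. This leaves the margin $(x,y(1))$ unchanged. It multiplies $q(y\mid x)$ by $1+\eta h(x,y)/\sqrt n$, where
$$h(x,y)=\frac{Q\{\hat G_0(x,y(0))<\hat G_0(x,y)\mid x\}}{q(y\mid x)}-\nu\{\hat G_0(x,\cdot)>\hat G_0(x,y)\}.$$
Here $|h|\le4/\kappa$ and $E(h\mid x)=0$.

Because $J$ depends only on the margins, we may apply (5) under the coupling that makes the two outcomes independent given $x$. Under that coupling, $\langle G_1,h\rangle=0$. Let $D=G_0(x,y')-G_0(x,y(0))$, and let $\hat D$ be its estimate. The slope is
$$\langle G_0,h\rangle=E(D\,1\{\hat D>0\})\ge ED_+-C\|\hat G_0-G_0\|_1 .$$

*Step 3: The ascent.* Start from $Q=P$. At each round, estimate $EG_-$ and $ED_+$. If either estimate exceeds $2\delta$, make the corresponding move with $\eta=c\delta$. Otherwise stop.

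Each move has slope at least $\delta$. By (5), $J$ stays above its starting value along the whole step and ends at least $c\delta^2$ higher. In particular, $J>\Psi(\alpha)$ along the path. Validity and continuity then force $\tau>0$ along the path, so $J\le\Psi(1)$.

There are therefore at most $C/\delta^2$ moves. Each changes the marginal densities by a factor $1+O(\delta/\sqrt n)$. Inductively, they remain $1+O\{1/(\delta\sqrt n)\}$, which justifies Step 2 and the use of validity.

A raw unit passes through at most $C/\delta^2$ stored filters and survives with probability at least $1/2$. Hence the sampler respects the resource bounds, except with probability at most $\varepsilon/2$.

*Step 4: The predictor.* When the ascent stops, $\|G\|_1=2EG_-\le C\delta$ and $ED_+\le C\delta$. Put $\bar G_0(x)=\int G_0(x,y)\,\nu(dy)$. The bounds on $q$ and the symmetry of $\nu\otimes\nu$ give
$$ED_+\ge\frac\kappa8\,E\!\iint|G_0(x,y')-G_0(x,y)|\,\nu(dy)\,\nu(dy')\ge\frac{\kappa^2}{32}\|G_0-\bar G_0\|_1 .$$
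Using $\pi_1\omega_R=\psi_R-g_0$ and $\pi_0d+y(0)=\tilde y$, we obtain
$$\pi_1\pi_0\,\omega_R=\pi_0G+\Lambda\tilde y-\pi_0\Lambda\tau(Q)-G_0 .$$
So (4) holds for $m=\pi_0\tau(Q)+\bar G_0/\Lambda$. Lemma 1 and the bounds on $q$ give $\|m\|_2\le C$. The learner approximates this function within $\varepsilon\delta$ in $L^2$ by averaging $\hat G_0(x,\cdot)$ over stored draws from $\nu$. The approximation also satisfies (4). ∎

*Proof for $\iota=0$.* Choose a nondecreasing smooth function $\varrho$ that equals 0 on $(-\infty,0]$ and 1 on $[\varepsilon,\infty)$, with $|\varrho'|\le C/\varepsilon$ and $|\varrho''|\le C/\varepsilon^2$. Put $\bar\sigma=\sigma+2\varepsilon/\zeta$ and
$$R_a=\varrho\{a+\sqrt n(L-\bar\tau)\},\qquad J(Q,a)=\Psi(E_QR_a)-a/\bar\sigma .$$
Validity gives $J(Q,0)\le\Psi(\alpha)$ for every $Q$. Since $\sigma\ge w(P)$, we have $J(P,\zeta\sigma+\varepsilon)>\Psi(\alpha)$. Start the ascent at that point.

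Equation (5) now holds with $G=\psi_{R_a}$. As before, a thinning gains $c\delta^2$ unless $\|\psi_{R_a}\|_1\le C\delta$.

Write $R_a'=\partial_aR_a$. The derivative $\partial_aJ=\Psi'(ER_a)(ER_a'-\Lambda)$ is $C/\varepsilon^2$-Lipschitz in $a$. So a step of size $c\delta\varepsilon^2$ in $a$ gains $c\delta^2\varepsilon^2$ unless $|ER_a'-\Lambda|\le C\delta$.

Along these steps $J>\Psi(\alpha)$. Hence $a$ stays positive and $J\le\Psi(1)$. After $\mathrm{poly}(1/\varepsilon)$ steps, of which at most $C/\delta^2$ are thinnings, the statistic $R=R_a$ satisfies
$$\|\psi_R\|_1+|ER'-\Lambda|\le C\delta .$$

Let $R^\circ$ be the value of $R$ when $y_1(1)$ is replaced by zero. If $t_1=0$, this replacement leaves $L$ unchanged. Taylor's theorem therefore gives
$$V:=\frac{\sqrt n\,(1-t_1)(R^\circ-R)}{\pi_0}=y_1(1)\,(1-\pi_1z_1)R'+O(\varepsilon^{-2}n^{-1/2}).$$
Moreover,
$$E\{(1-\pi_1z_1)R'\mid o_1\}=ER'+n^{-1/2}(\psi_{R'}-\pi_1\omega_{R'}).$$
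By Lemma 1, it follows that $\|E(V\mid o_1=\cdot)-\Lambda y\|_2\le C\delta$.

Now define
$$g:=\psi_R-\pi_1\omega_R+E(V\mid o_1=\cdot)=\sqrt n\,\big[E\{(1-t_1)R^\circ\mid o_1=\cdot\}/\pi_0-ER\big].$$
This is a function of $x$ alone. So is its estimate $\hat\psi_R-\pi_1\hat\omega_R+\hat V$, computed from common runs. The estimate is accurate by Lemma 2, since $|V|\le C/\varepsilon$.

As $\tilde y=\pi_0y$, the function $m=\pi_0g/\Lambda$ satisfies (4) and $\|m\|_2\le C$. So does its estimate. ∎

### B.3 Improving the Predictor Until the Estimator Is Normal

For a $[0,1]$-valued function $f$, put $r=\tilde y-f(x)$ and
$$A=\frac1{\sqrt n}\sum_i\{d_i-\tau(Q)\},\qquad B=\frac1{\sqrt n}\sum_iz_ir_i,\qquad W=\iota A+B,$$
$$s^2=\frac{\|r\|_2^2}{\pi_1\pi_0},\qquad \sigma_f^2=\iota\operatorname{var}_Q(d)+s^2 .$$
We have $EA^2\le1$, and $EB^2\le\Gamma$ by Assumption 1.

**Lemma 4.** *Given a sampler for $Q$ and a function $m(x)$ with $\|m\|_2\le C$, the learner can find a $[0,1]$-valued $f$ such that $|\langle r,f-m\rangle|\le\delta$ and*
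$$E(RW)\le\frac{\sigma_f}{\Psi'(ER)}+C\delta\quad\text{for every statistic }R\in[0,1].\tag{6}$$

*Proof.* For $(u,v)\in[0,1/\delta]^2$, let
$$F=\exp\Big\{\frac{\mathrm i}{\sqrt n}\sum_{j=1}^n(ud_j+vz_jr_j)\Big\}.$$
Let $F^-$ be the same expression with the term $j=1$ omitted, and define
$$\gamma_{u,v}=\sqrt n\,E(z_1F^-\mid o_1=\cdot).$$
The design does not read outcomes. Thus $\gamma_{u,v}$ and its estimate from Lemma 2 are functions of $x$ alone.

Since $\sqrt n\,|F-F^-|\le C/\delta$, Lemma 1 applied to $F$ gives
$$nE|E(z_1F^-\mid o_{1:n})|^2\le C/\delta^2 .$$
Hence $\|\gamma_{u,v}\|_2\le C/\delta$, and Lemma 2 estimates $\gamma_{u,v}$ accurately.

*Step 1: Boosting.* Start from $f\equiv1/2$. At each round, the candidate features are $f-m$ and the real and imaginary parts of $\hat\gamma_{u,v}$. Here $(u,v)$ ranges over a grid of mesh $\delta^4$ containing the origin.

Suppose that a candidate $g$ has estimated correlation $|\langle r,g\rangle|$ above $\delta^3/4$. Add $\pm c\delta^5g$ to $f$, with the sign of that correlation, and clip to $[0,1]$. Clipping cannot increase the error, and $\|g\|_2\le C/\delta$. So the update lowers $\|r\|_2^2$ by at least $c\delta^8$.

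After at most $C\delta^{-8}$ rounds, no such candidate remains. Then
$$|\langle r,f-m\rangle|\le\delta^3,\qquad |\langle r,\gamma_{u,v}\rangle|\le\delta^3\ \text{ on the grid}.\tag{7}$$

*Step 2: Normality.* By symmetry, $E(BF)=\sqrt n\,E(z_1r_1F)$. Expanding $F-F^-$ to first order and using symmetry again,
$$E(BF)=E(r\gamma_{u,v})+\mathrm i\,E\Big\{F\,\frac1n\sum_j(uz_jr_jd_j+vz_j^2r_j^2)\Big\}+O(\delta^{-2}n^{-1/2}).$$
Note that $z_j^2=\{1+(\pi_0-\pi_1)z_j\}/(\pi_1\pi_0)$. By Assumption 1 and the independence of the units, the average inside the braces is within $C/(\delta\sqrt n)$ of $vs^2$ in $L^2$.

Let $\chi(u,v)=Ee^{\mathrm i(uA+vB)}$. The exponential here differs from $F$ by a deterministic factor of modulus one. So (7) gives
$$|\partial_v\chi+vs^2\chi|\le C\delta^3$$
on the grid. The left side is $C/\delta$-Lipschitz, and the bound therefore extends to the whole square.

Integrating $\partial_v(e^{v^2s^2/2}\chi)$ in $v$ yields
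$$|\chi(u,v)-e^{-v^2s^2/2}\chi(u,0)|\le C\delta^2 .$$
Since $A$ is a normalized sum of bounded i.i.d. variables, $|\chi(u,0)-e^{-u^2\operatorname{var}(d)/2}|\le Cu^3/\sqrt n$. Consequently,
$$\big|Ee^{\mathrm iuW}-e^{-u^2\sigma_f^2/2}\big|\le C\delta^2\quad\text{for }0\le u\le1/\delta.\tag{8}$$
Also $|EW|=|\langle r,\gamma_{0,0}\rangle|\le\delta^3$.

*Step 3: The inequality.* We use the identity
$$|\xi|=\frac2\pi\int_0^\infty\frac{1-\cos u\xi}{u^2}\,du .$$
Split the integral at $\delta$ and $1/\delta$. Use second moments on the first piece, (8) on the second, and boundedness of the cosine on the third. For $|\vartheta|\le C$, this gives $E|W-\vartheta|\le E|\sigma_fZ-\vartheta|+C\delta$. Together with the bound on $EW$,
$$E(W-\vartheta)_+\le E(\sigma_fZ-\vartheta)_++C\delta .$$

Let $b=ER$, $\ell=\Phi^{-1}(1-b^\circ)$ and $\vartheta=\sigma_f\ell$. We have $RW\le\vartheta R+(W-\vartheta)_+$ and $E(Z-\ell)_+=\varphi(\ell)-\ell b^\circ$. Therefore
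$$E(RW)\le\sigma_f\{\varphi(\ell)+\ell(b-b^\circ)\}+C\delta .$$
Because $\alpha<1/2<\beta$, the term $\ell(b-b^\circ)$ is nonpositive. Finally, $\varphi(\ell)=1/\Psi'(b)$, which proves (6). ∎

### B.4 Proofs of Theorems 1 and 2

Apply Lemma 3 and then Lemma 4. By symmetry and (3),
$$E(RW)=\iota\langle\psi_R,d-\tau(Q)\rangle+\langle\omega_R,r\rangle .$$
Both $d$ and $r$ are bounded, and
$$\langle\tilde y-m,r\rangle=\|r\|_2^2+\langle f-m,r\rangle\ge\|r\|_2^2-\delta .$$
So (4) and $\Lambda\ge c$ give the lower bound $E(RW)\ge\Lambda(\sigma_f^2-C\delta)$.

By the definition of $\Lambda$, (6) reads $E(RW)\le\Lambda\bar\sigma\sigma_f+C\delta$. Comparing the two bounds gives $\sigma_f^2\le\bar\sigma\sigma_f+C\delta$, and hence
$$\sigma_f\le\bar\sigma+C\sqrt\delta\le\sigma+C\varepsilon .$$

For Theorem 1, $\sigma_f=\sigma_Q(f)$. Since (1) depends only on the margins, $|\sigma_P^2(f)-\sigma_Q^2(f)|\le C/(\delta\sqrt n)$. Thus $\sigma_P(f)\le\sigma+C\varepsilon$.

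For Theorem 2, $\tilde y=\pi_0y$, so $\sigma_f=s_Q(f/\pi_0)$. Return $f/\pi_0$ clipped to $[0,1]$, and pass from $Q$ to $P$ in the same way.

It remains to remove the knowledge of $\sigma$ in Theorem 2. If $w(P)>\sqrt{\pi_0/\pi_1}$, every output satisfies the theorem. Otherwise, run the algorithm for every $\sigma$ in a grid of mesh $\varepsilon$ covering $[0,\sqrt{\pi_0/\pi_1}]$. One run has $w(P)\le\sigma\le w(P)+\varepsilon$. Select the output with the smallest squared error on $\mathrm{poly}(1/\varepsilon)$ fresh units. The selected function satisfies $s_P(\hat f)\le w(P)+C\varepsilon$.

Rescaling $\varepsilon$ completes both proofs. ∎

### B.5 Proofs of Proposition 2 and Corollary 1

Train $\hat f$ on the first $N$ units. Put $f_i=0$ for $i\le N$ and $f_i=\hat f(x_i)$ for $i>N$. Define the target $\tau^*$, the summands and a variance estimate as follows.

- In part 1, $\tau^*=\tau(P)$ and $\xi_i=z_i(y_i-f_i)$. Let $\hat s^2=n^{-1}\sum_{i>N}(\xi_i-\bar\xi)^2$, where $\bar\xi$ is the average over $i>N$.
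- In part 2, $\tau^*=\bar\tau$ and $\xi_i=f_i+t_i(y_i-f_i)/\pi_1$. Let $\hat s^2=\pi_0\pi_1^{-2}n^{-1}\sum_{i>N}t_i(y_i-f_i)^2$.

With $q_\alpha=-\Phi^{-1}(\alpha)>0$, set
$$L=\frac1n\sum_i\xi_i-\frac{q_\alpha(\hat s+\varepsilon)}{\sqrt n}.$$

Condition on the training stage, and in part 2 also on all the units. The centered sum $n^{-1/2}\sum_{i>N}(\xi_i-E\xi_i)$ has independent terms bounded by $C/\sqrt n$. Call its variance $s^2\le C$.

A centered sum of independent terms bounded by $a$ is within Wasserstein distance $Ca$ of the normal law with the same variance (Chen et al., 2011). Also $E|\hat s^2-s^2|\le C/\sqrt n$, and the first $N$ units contribute at most $C\sqrt{N/n}$ in $L^1$. We can therefore write
$$\sqrt n(L-\tau^*)=sZ-q_\alpha(s+\varepsilon)+e,\qquad E|e|\le\varepsilon^3,$$
with $Z$ independent of $s$. In part 2, this holds for each finite population.

The event $|e|>q_\alpha\varepsilon/2$ has probability at most $C\varepsilon^2$. Hence
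$$\Pr(L>\tau^*)\le\Pr\{sZ>q_\alpha(s+\varepsilon/2)\}+C\varepsilon^2\le\alpha-c\varepsilon+C\varepsilon^2\le\alpha .$$

Under the hypothesis on the learner, $s\le\sigma+\varepsilon$ with probability at least $1-2\varepsilon$. Let $\sigma'=\sigma+C_1\varepsilon$ for a large constant $C_1$. If $s\le\sigma+\varepsilon$ and $|e|\le q_\alpha\varepsilon/2$, then $\sqrt n(L-\tau^*)>-\zeta\sigma'$ whenever $sZ\ge-\Phi^{-1}(\beta)\sigma'$. Given such an $s$, this last event has probability at least $\beta+4\varepsilon$. It follows that
$$\Pr(L>\tau^*-\zeta\sigma'/\sqrt n)\ge\beta .$$
This proves part 2. Rejecting when $L>0$ proves part 1.

Part 1 of Corollary 1 is Theorem 2. For part 2, a Bernoulli trial of size $N\,\mathrm{poly}(1/\varepsilon)$ contains $N$ treated units with probability at least $1-\varepsilon$, and these are i.i.d. labeled examples. Apply Proposition 2 with $2\varepsilon$ in place of $\varepsilon$. ∎
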